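\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\EP}{\mathsf N}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\large\textbf{Storage Rate of Sequential Massive Random Access to Gaussian Sources\\
with Memory at Wyner--Ziv Transmission Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Sequential Massive Random Access (SMRA), a server stores one compressed version of a
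source and answers a request by extracting a part of it. The part depends on which of $M$
correlated predecessors the client already holds. For Gaussian sources with memory, we
study the storage needed to serve every client at its Wyner--Ziv rate, with a separate
distortion for each predecessor. We assume that the conditional spectra are bounded and
that the covariance of the source given all predecessors is bounded away from zero, and we
allow any number of stored indices. We give a coding scheme and a converse. They match for
$M\le3$, for all spectra and distortions, and for every $M$ when the extraction is
tree-structured. For unrestricted extraction and every $M$, they give the minimum storage
in closed form when the spectra are ordered or the distortions are small and well
separated, and to within a constant depending only on $M$ otherwise. The storage rate of
Dupraz, Maugey, Roumy and Kieffer can exceed the minimum by a factor arbitrarily close
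to $M$.
\end{abstract}

\section{Introduction}

A server that offers correlated content to many clients cannot afford to compress it again
for each request. In Free Viewpoint Television, for instance, a view may be requested
after any of its neighbors, and the neighbor held by the client makes part of the stored
data redundant. Sequential Massive Random Access (SMRA)~\cite{smra}, later also called
extractable source coding~\cite{esc}, models this situation. A source is encoded once, and
each client is sent a subset of the stored indices that depends on its previous request,
which we call its predecessor.

For lossless coding there is no conflict between storage and transmission. Each client can
be served at its conditional entropy while the server stores only the largest of these
rates~\cite{smra}. Dupraz, Maugey, Roumy and Kieffer~\cite{dmrk} considered lossy coding of
Gaussian sources with memory. Their main theorem gives a storage rate at which all clients
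are served at their Wyner--Ziv rates. It has no converse for the storage rate, and it ties
the distortions of all clients together. They leave the removal of this coupling as an
open question.

In this paper each of the $M$ predecessors has its own distortion, and we ask for the least
storage compatible with Wyner--Ziv transmission rates. Under a nondegeneracy assumption on
the sources, and with no limit on the number of stored indices, we answer the question
completely for $M\le3$, with no ordering of the side informations. For arbitrary $M$, we
answer it for tree-structured extraction, for ordered spectra, and for small, well
separated distortions. The remaining cases are determined only up to a constant depending
on $M$. The main tool is a converse that applies even though the encoder knows all the
predecessors. It assigns to each set of stored indices a precision at every frequency, and
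shows that this precision is submodular.

Section~\ref{sec:def} defines the codes and the source model. Section~\ref{sec:known}
reviews earlier bounds. Section~\ref{sec:main} states and proves the results, and ends with
examples.

\section{Lossy SMRA at optimal transmission rates}\label{sec:def}

Each source of the database has its own encoder. We therefore fix one source, and write
$X\in\mathbb R^n$ for a block of it and $Y=(Y_1,\dots,Y_M)$ for the blocks of its possible
predecessors. Client $j$ is a client that holds $Y_j$.

\subsection{Notations}

Logarithms are natural, and $x^+=\max(x,0)$. Let $\Jc=\{1,\dots,M\}$, let $\Gc$ be the
family of nonempty subsets of $\Jc$, and let $\Ac_j=\{G\in\Gc:j\in G\}$. For
$\Uc\subseteq\Gc$, we write $r(\Uc)=\sum_{G\in\Uc}r_G$ for numbers $r_G$, and
$W_\Uc=(W_G)_{G\in\Uc}$ for random variables $W_G$. The family $\Uc$ is an \emph{up-set} if
it is closed under taking supersets. A \emph{polymatroid} is a nondecreasing function $q$
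of $\Uc\subseteq\Gc$ with $q(\emptyset)=0$ and
$q(\Uc\cup\Vc)+q(\Uc\cap\Vc)\le q(\Uc)+q(\Vc)$.

Functions of the frequency $\omega\in[0,\pi]$ are measurable, and relations between them
hold almost everywhere. We set $\av g=\frac1\pi\int_0^\pi g$, and denote by $\Gamma_n(g)$
the Toeplitz matrix with entries $\av{g(\omega)\cos((k-l)\omega)}$. For bounded $g$, we
write $A_n\sim g$ if the matrices $A_n$ have bounded operator norms and
$\|A_n-\Gamma_n(g)\|_F^2=o(n)$. We use the following classical facts~\cite{gs,gray,glt}.
The relation $\sim$ is preserved by sums, by products, and by continuous functions of
symmetric matrices. It implies $\frac1n\tr A_n\to\av g$. The orthogonal projection on the
real discrete Fourier vectors with frequencies in an interval $b$ is $\sim\mathbf 1_b$.

\subsection{Coding scheme definition}

We label each stored index by the set of clients that receive it, and merge indices with
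the same label.

\begin{definition}[SMRA code]
A code of length $n$ consists of
\begin{itemize}
\item an offline encoder that maps $(X,Y)$ to indices $W_G\in\{1,\dots,m_G\}$, $G\in\Gc$;
\item for each $j\in\Jc$, an online extractor that outputs $W_{\Ac_j}$;
\item for each $j\in\Jc$, a decoder that maps $(W_{\Ac_j},Y_j)$ to an estimate $\hat X_j$.
\end{itemize}
\end{definition}

\begin{definition}[Achievable rates]
A vector $r=(r_G)_{G\in\Gc}\ge0$ is achievable at distortions $(D_j)$ if some sequence of
codes satisfies $\limsup\frac1n\log m_G\le r_G$ for all $G$ and
$\limsup\frac1n\E\|X-\hat X_j\|^2\le D_j$ for all $j$. Its storage rate is $r(\Gc)$, and its
transmission rate to client $j$ is $r(\Ac_j)$.
\end{definition}

These are the definitions of~\cite{dmrk}, except that at most $M$ indices are stored there.
That limit amounts to allowing at most $M$ nonzero $r_G$. We drop it because, as
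Section~\ref{sec:ex} shows, the storage rate of~\cite{dmrk} itself cannot always be reached
under it. We call $r$ \emph{tree-structured} if any two sets $G$ with $r_G>0$ are nested or
disjoint. This includes incremental codes, in which each client reads a prefix of the
stored stream.

\subsection{Gaussian source model with memory}

For every $n$, the vector $(X,Y)$ is zero-mean and jointly Gaussian. As in~\cite{dmrk},
$X-Y_j$ is independent of $Y_j$ and has a Toeplitz covariance $\Sigma_j=\Gamma_n(f_j)$. We
assume that the spectra $f_j$ are bounded and that, for some $c>0$ and all $n$,
\begin{equation}\label{eq:A}
\Cov(X|Y)\succeq cI .
\end{equation}
Then $f_j\ge c$, and we set $s_j=1/f_j$. The dependence between the predecessors is
otherwise arbitrary. Any spectra bounded above and away from zero can occur: take $X$ white
of variance $\sigma^2>\max_j\sup f_j$, observe it through independent stationary noises of
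spectra $(1/f_j-1/\sigma^2)^{-1}$, and let $Y_j$ be the Wiener estimate from the $j$-th
observation.

Each client has its own water level $\theta_j>0$. Define
\[
D_j=\av{\min(\theta_j,f_j)},\quad p_j=(1/\theta_j-s_j)^+,\quad
\Phi_j(g)=\av{\tfrac12\log(1+f_jg)},\quad R_j=\Phi_j(p_j).
\]
Thus $R_j=\av{\frac12\log^+(f_j/\theta_j)}$ is the Wyner--Ziv rate at distortion $D_j$. It
equals the conditional rate-distortion function, so it cannot be lowered even by
re-encoding~\cite{berger,wyner}. The function $p_j$ is the precision, or inverse noise
spectrum, of the optimal test channel. We study
\[
\Rc=\{r\text{ achievable at }(D_j):\ r(\Ac_j)=R_j\text{ for all }j\},\qquad
S^*=\inf_{r\in\Rc}r(\Gc).
\]

\section{Known bounds}\label{sec:known}

Theorem~3 of~\cite{dmrk} uses a common water level $\theta_j=\theta$. It gives the
transmission rates $R_j$ together with the storage rate
\begin{equation}\label{eq:S0}
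S_0=\av{\max_j\tfrac12\log^+(f_j/\theta)} .
\end{equation}
That theorem is written with the eigenvalues of the $\Sigma_j$. We match eigenvalues by
frequency, since matching them by rank can give a rate that is not achievable
(Section~\ref{sec:ex}). Its distortions involve a further parameter, which we send to
infinity, since rate $R_j$ permits no distortion below $D_j$.

When all decoders read the whole stream, one obtains the problem of Heegard and
Berger~\cite{hb}, or that of Kaspi~\cite{kaspi} if the encoder knows the side informations.
For two decoders, Watanabe~\cite{wat} solved the former for a product of two components
degraded in opposite orders, and showed that binning the components jointly beats coding
them separately. The same effect makes~\eqref{eq:S0} loose. Unal and Wagner solved several
two-decoder vector Gaussian cases~\cite{uw1}. For many decoders, they gave a scheme with
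one description per subset of decoders and simultaneous decoding, and a lower bound based
on submodularity~\cite{uw2}. These works concern a single rate, and not the rates of
extracted parts.

Prefix extraction with degraded side information was studied by Steinberg and
Merhav~\cite{sm} and by Tian and Diggavi~\cite{td}. The latter work is the closest to ours.
It uses nested binning, asks when every stage can operate at its Wyner--Ziv rate, and
solves the memoryless scalar Gaussian case for any number of stages. In that case the side
informations are always stochastically degraded, which is no longer true when spectra
cross. Benammar and Zaidi~\cite{bz} treat two decoders with common and private links when
one source component is recovered losslessly. We are not aware of an earlier determination
of $S^*$ for general crossing spectra.

\section{Minimum storage for correlated Gaussian vectors}\label{sec:main}

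A \emph{split} is a family of functions $\mu_T(\omega)\ge0$, $T\in\Gc$, with
$\mu(\Ac_j)=p_j$ for all $j$. Here $\mu_T$ is the precision of a description decoded by the
clients in $T$. Our main result is the following.

\begin{theorem}\label{th:main}
Consider the model of Section~\ref{sec:def}, including~\eqref{eq:A}, with arbitrary water
levels. Let $r\ge0$ satisfy $r(\Ac_j)=R_j$ for all $j$.
\begin{itemize}
\item[(i)] We have $r\in\Rc$ if there is a split $\mu$ such that
\begin{equation}\label{eq:in}
r(\Uc)\le\Phi_j(\mu(\Uc))\qquad\text{for all $j$ and all up-sets }\Uc\subseteq\Ac_j .
\end{equation}
\item[(ii)] If $r\in\Rc$, there are functions $q(\Uc)$ of $\omega$ that form a polymatroid
at almost every $\omega$ and satisfy $q(\Ac_j)=p_j$ and
\begin{equation}\label{eq:out}
r(\Uc)\le\Phi_j(q(\Uc))\qquad\text{for all $j$ and all }\Uc\subseteq\Ac_j .
\end{equation}
\item[(iii)] If $M\le3$, or if $r$ is tree-structured, the condition in (i) is necessary
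and sufficient for $r\in\Rc$.
\end{itemize}
\end{theorem}

For $M\le3$, $S^*$ is therefore the value of a convex program in $(r,\mu)$. It depends on
the sources only through the $f_j$. Since the scheme for (i) encodes $X$ alone, knowing the
predecessors does not help the encoder in the cases covered by (iii).

A natural split comes from successive refinement. For $x\ge0$ let $T(x)=\{j:p_j>x\}$, and
let $\nu_T$ be the length of $\{x\ge0:T(x)=T\}$. We call $\nu$ the \emph{nested split}. Let
$S_\nu$ be the least $r(\Gc)$ allowed by (i) with $\mu=\nu$, which is the value of a finite
linear program. Write $\hat p_j=\max_{i\le j}p_i$, $p_{\max}=\hat p_M$, and
$p_0=\hat p_0=0$. In the next theorem the extraction is unrestricted, and $M$ is arbitrary
in (b)--(e).

\begin{theorem}\label{th:S}
Under the assumptions of Theorem~\ref{th:main}, the following hold.
\begin{itemize}
\item[(a)] If $M=2$, then $S^*=R_1+R_2-\min_j\Phi_j(\min(p_1,p_2))$.
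\item[(b)] If $f_1\ge\dots\ge f_M$, then
$S^*=\sum_j[\Phi_j(\hat p_j)-\Phi_j(\hat p_{j-1})]$.
\item[(c)] If $\theta_1\le c$ and $1/\theta_{j+1}-1/\theta_j\ge2/c$ for $j<M$, so that
$D_j=\theta_j$, then
\[
S^*=\max_{0=j_0<j_1<\dots<j_m\le M}\ \sum_{l=1}^m
\big[R_{j_l}-\Phi_{j_l}(p_{j_{l-1}})\big].
\]
\item[(d)] If $\theta_j=\theta$ for all $j$, then
\[
\max_k\Big[R_k+\frac\theta2\av{p_{\max}-p_k}\Big]\le S^*\le S_0 .
\]
For fixed spectra, the lower bound is within $O(\theta^2)$ of $S^*$ as $\theta\to0$. For
every $\theta$, we have $S^*=\max_jR_j$ if and only if $p_k=p_{\max}$ for some $k$.
\item[(e)] In all cases, $S_\nu-M^22^{M-2}\log2\le S^*\le S_\nu$.
\end{itemize}
\end{theorem}

Part (c) covers arbitrary spectra with distortions $D_j=\epsilon d_j$, for distinct $d_j>0$
and all small $\epsilon$. Part (d) is the setting of~\cite{dmrk}. There, the double
optimality of the lossless case holds exactly when one predecessor is the worst at all the
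frequencies that are coded.

\subsection{Proof of achievability}

We prove Theorem~\ref{th:main}(i) with the likelihood encoder of Song, Cuff and
Poor~\cite{scp} and simultaneous decoding as in~\cite{uw2}. The index $W_G$ is a joint bin
of all the descriptions that every client in $G$ decodes.

\paragraph{Test-channel:}
Discard the descriptions $T$ with $\mu_T=0$ almost everywhere. For the others, let
\[
U_T=\Gamma_n(\mu_T)^{1/2}X+N_T,
\]
where the $N_T$ are standard Gaussian vectors, independent of each other and of $(X,Y)$.
For $\Vc\subseteq\Ac_j$,
\begin{equation}\label{eq:mi}
I(X;U_\Vc|Y_j)=\tfrac12\log\det\big(I+\Sigma_j^{1/2}\Gamma_n(\mu(\Vc))\Sigma_j^{1/2}\big)
=n\Phi_j(\mu(\Vc))+o(n),
\end{equation}
and $\Cov(X|U_{\Ac_j},Y_j)\sim f_j/(1+f_jp_j)=\min(\theta_j,f_j)$. For a nonempty family
$\Dc\subseteq\Ac_j$ of retained descriptions, define
\[
\imath_T=\log\frac{P(u_T|x)}{P(u_T)},\qquad
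\imath_{j,\Dc}=\log\frac{P(u_\Dc|u_{\Ac_j\setminus\Dc},y_j)}{\prod_{T\in\Dc}P(u_T)} .
\]
Under the test-channel law, the logarithm of each density here is a constant minus half a
chi-square variable with $O(n)$ degrees of freedom. Both quantities therefore have variance
$O(n)$. Since the $U_T$ are independent given $X$,
\begin{equation}\label{eq:id}
\sum_{T\in\Dc}I(X;U_T)-\E\,\imath_{j,\Dc}=I(X;U_\Dc|U_{\Ac_j\setminus\Dc},Y_j)
=n\big[R_j-\Phi_j(\mu(\Ac_j\setminus\Dc))\big]+o(n).
\end{equation}

\paragraph{Random code generation:}
Fix $\varepsilon>0$ and $\eta=2^{M+1}\varepsilon$. For each retained $T$, draw
$\lceil e^{I(X;U_T)+n\varepsilon}\rceil$ codewords $u_T(k)$ from the law of $U_T$. For each
$G$ with $r_G>0$, assign every tuple $(k_T)_{T\supseteq G}$ to one of
$\lceil e^{n(r_G+\eta)}\rceil$ bins, uniformly at random. All these choices are
independent. If $r_G=0$, then $W_G$ is constant.

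\paragraph{Encoding:}
Independently for each $T$, select $K_T=k$ with probability proportional to
$P(u_T(k)|X)/P(u_T(k))$. Store as $W_G$ the bin of $(K_T)_{T\supseteq G}$.

\paragraph{Decoding:}
Client $j$ looks for a unique tuple $(k_T)_{T\in\Ac_j}$ that agrees with $W_{\Ac_j}$ and
satisfies $\imath_{j,\Dc}\ge\E\,\imath_{j,\Dc}-n\varepsilon$ for all $\Dc$. It evaluates the
linear estimator $\E[X|U_{\Ac_j},Y_j]$ at these codewords, and projects the result on the
ball with center $Y_j$ and squared radius $n(\av{f_j}+1)$. If the search fails, it outputs
$Y_j$.

\paragraph{Probability of error:}
The soft covering lemma~\cite{hayashi,cuff} concerns the mixture of the $P(x|u_T(k))$ over
$m$ random codewords. It states that, for every $\tau$, the expected total variation
distance of this mixture from the law of $X$ is at most
$\Pr(\imath_T>\tau)+\sqrt{e^\tau/m}$. With $\tau=I(X;U_T)+n\varepsilon/2$, this tends to
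zero by Chebyshev's inequality.

Consider the ideal law in which $K_T$ is uniform and $X$ is drawn from $P(x|u_T(K_T))$. It
has the same conditional law of $K_T$, given $X$ and the codebook, as the encoder. The
ideal and actual laws of $(X,\text{codebook},K_T)$ are thus at distance $o(1)$, and they
have the same $X$-marginal. Given $X$, the pairs $(\text{codebook},K_T)$ are independent of
each other and of $Y$, so we can make this replacement for all $T$ at a cost $o(1)$. After
it, $X$, $Y$ and the selected codewords follow the test-channel law, and all other
codewords are independent of them.

The true tuple then passes all tests with probability tending to one. Consider a tuple that
is wrong exactly on $\Dc$. Its codewords in $\Dc$ have the density in the denominator of
$\imath_{j,\Dc}$, so it passes with probability at most
$\exp(-\E\,\imath_{j,\Dc}+n\varepsilon)$. Let $\Uc$ consist of the $G\in\Ac_j$ that are
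contained in no member of $\Dc$. This is an up-set disjoint from $\Dc$. For each
$G\in\Ac_j\setminus\Uc$ with $r_G>0$, the wrong tuple is binned independently of the true
one. By~\eqref{eq:in},
\[
r(\Ac_j\setminus\Uc)\ge R_j-\Phi_j(\mu(\Uc))\ge R_j-\Phi_j(\mu(\Ac_j\setminus\Dc))>0,
\]
where the last inequality holds because $\mu(\Dc)$ is not null. In particular, some such
$G$ has $r_G>0$. All bins therefore agree with probability at most
$\exp(-nr(\Ac_j\setminus\Uc)-n\eta)$. By~\eqref{eq:id} and the union bound, an error of type
$\Dc$ has probability at most $\exp(n(|\Dc|+1)\varepsilon-n\eta+o(n))\to0$.

\paragraph{Distortion and rate computation:}
The vector $X-Y_j$ and the linear estimation error are Gaussian with bounded covariances.
With probability tending to one, $X$ thus lies in all the balls, and
$\|X-\hat X_j\|^2\le n(D_j+\varepsilon)$ for all $j$. Fix codebooks, bins and encoder
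randomness for which this remains true. The projection ensures that
$\frac1n\|X-\hat X_j\|^2$ has a bounded second moment. By the Cauchy--Schwarz inequality,
the expected distortion is at most $D_j+\varepsilon+o(1)$. The index rates are at most
$r_G+\eta+o(1)$. Letting $\varepsilon\to0$ slowly with $n$ proves (i).

\subsection{Proof of the converse}

Take a sequence of codes for some $r\in\Rc$. Fix $t\ge1$, and let $Z=X+t^{-1/2}N$ with $N$
an independent standard Gaussian vector. The use of such a noisy copy together with the
entropy power inequality goes back to Ozarow~\cite{oz}. Here we will let $t\to\infty$, so
that conditional entropies become proportional to precisions.

Applying functions to eigenvalues, set $\Delta_j=\min(\theta_j,\Sigma_j)$ and
$P_j=\Delta_j^{-1}-\Sigma_j^{-1}\sim p_j$. Let $\tilde U_j=P_j^{1/2}X+\tilde N_j$, with
another independent standard noise. Then
\[
\Cov(X|\tilde U_j,Y_j)=\Delta_j,\qquad \tr\Delta_j=nD_j+o(n),\qquad
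I(\tilde U_j;X|Y_j)=nR_j+o(n).
\]

\paragraph{Optimal codes behave like the test-channel:}
The posterior of a good lossy code is known to be close in relative entropy to the optimal
backward channel~\cite{sc,kv}. We need the following consequence of that idea.

\begin{lemma}\label{lem:rig}
For every sequence of linear functions $B$ of $V=(X,Y,Z)$,
\[
H(W_{\Ac_j}|B,Y_j)=I(\tilde U_j;X|B,Y_j)+o(n).
\]
\end{lemma}

\begin{proof}
Write $W=W_{\Ac_j}$ and $\bar X=\E[X|W,Y_j]$, and let $F$ be the covariance of $X-\bar X$.
Then $F\preceq\Sigma_j$ and $\tr F\le nD_j+o(n)$. Given $(W,Y_j)$, define a law $Q$ for $V$
by drawing $X$ from $\mathcal N(\bar X,\Delta_j)$, and then the other components from their
true law given $(X,Y_j)$. This law is Gaussian with covariance $\Cov(V|\tilde U_j,Y_j)$. The
chain rule for relative entropy gives
\begin{align*}
\delta:=\E\,D(P_{V|W,Y_j}\|Q)
&=\E\,D\big(P_{X|W,Y_j}\|\mathcal N(\bar X,\Delta_j)\big)+I(W;V|X,Y_j)\\
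&=I(W;V|Y_j)-I(\tilde U_j;X|Y_j)+\tfrac12\tr\big(\Delta_j^{-1}(F-\Delta_j)\big).
\end{align*}
The difference of mutual informations is at most $o(n)$, because $H(W)\le nR_j+o(n)$. The
matrix $\Delta_j^{-1}-\theta_j^{-1}I$ is positive semidefinite, and is supported on the
eigenspaces where $\Delta_j=\Sigma_j$. Since $F\preceq\Sigma_j$, the trace is at most
$\theta_j^{-1}\tr(F-\Delta_j)\le o(n)$. Hence $\delta=o(n)$.

Let $A$ be a linear function of $V$. Subtracting $\E[A|Y_j]$, deleting redundant
coordinates and changing basis do not affect mutual informations given $Y_j$. We may thus
assume that $\Cov(A|\tilde U_j,Y_j)$ is the identity of some dimension $d\le(M+2)n$; the
case $d=0$ is trivial. Under $Q$, $A$ has a law $\mathcal N(a,I)$ with $a=a(W,Y_j)$. Put
$v=\frac1d\E\|A-a\|^2$. Data processing for relative entropy gives
\[
0\le h(A|\tilde U_j,Y_j)-h(A|W,Y_j)+\tfrac d2(v-1)\le\delta .
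\]
Also $h(A|W,Y_j)\le\frac d2\log(2\pi ev)$, so
$\delta\ge\frac d2(v-1-\log v)\ge\frac d2(\sqrt v-1)^2$. It follows that
$d|v-1|\le2\sqrt{2d\delta}+2\delta=o(n)$, and therefore
$I(W;A|Y_j)=I(\tilde U_j;A|Y_j)+o(n)$. Apply this to $A=V$ and to $A=B$, and subtract. The
lemma follows because $W$ is a function of $V$, and $\tilde U_j$ depends on $V$ only
through $X$.
\end{proof}

Taking $B=0$ and $B=X$ gives $H(W_{\Ac_j}|Y_j)=nR_j+o(n)$ and $H(W_{\Ac_j}|X,Y_j)=o(n)$. For
$\Uc\subseteq\Ac_j$, the indices in $\Ac_j\setminus\Uc$ have entropy at most
$n(R_j-r(\Uc))+o(n)$. Consequently
\begin{equation}\label{eq:useful}
nr(\Uc)\le H(W_\Uc|Y_j)+o(n)\le I(W_\Uc;X|Y_j)+o(n).
\end{equation}

\paragraph{A polymatroid in each band:}
Divide $[0,\pi]$ into $L$ equal intervals $b$, and use the real orthonormal discrete
Fourier basis. Let $X_b$ and $Z_b$ be the $n_b=n/L+O(1)$ coordinates with frequencies in
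$b$, and let $X_{-b}$ be the other coordinates of $X$. Let $\bar p_{j,b}$ and
$\bar s_{j,b}$ be the means of $p_j$ and $s_j$ over $b$. For all $\Uc\subseteq\Gc$, define
\[
q_b^{n,t}(\Uc)=\frac{2t}{n_b}H(W_\Uc|X_{-b},Z_b,Y).
\]
This is a polymatroid, and it does not depend on $j$. Below, $o(1)$ refers to $n\to\infty$
for fixed $t$ and $L$, and the constants in $O(\cdot)$ do not depend on $n$ or $t$.

Let $Y'$ be either $Y_j$ or $Y$. Let $\Lambda_b$ and $P_{j,b}$ be the diagonal blocks of
$\Cov(X|Y')^{-1}$ and $P_j$ for the band $b$. By~\eqref{eq:A}, $0\prec\Lambda_b\preceq I/c$.
Given $(X_{-b},Z_b,Y')$, the covariance of $X_b$ is $(\Lambda_b+tI)^{-1}$, so
\[
I(\tilde U_j;X|X_{-b},Z_b,Y')=\tfrac12\log\det\big(I+(\Lambda_b+tI)^{-1}P_{j,b}\big)
=\frac{\tr P_{j,b}}{2t}+O(n_b/t^2).
\]
For both choices of $Y'$, Lemma~\ref{lem:rig} now gives
\begin{equation}\label{eq:full}
\frac{2t}{n_b}H(W_{\Ac_j}|X_{-b},Z_b,Y')=\bar p_{j,b}+O(1/t)+o(1).
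\end{equation}
Subtracting the two versions shows that
$\frac{2t}{n_b}I(W_{\Ac_j};Y|X_{-b},Z_b,Y_j)=O(1/t)+o(1)$. This mutual information can only
decrease when indices are removed. Hence, for $\Uc\subseteq\Ac_j$,
\begin{equation}\label{eq:sub}
\frac{2t}{n_b}H(W_\Uc|X_{-b},Z_b,Y_j)\le q_b^{n,t}(\Uc)+O(1/t)+o(1).
\end{equation}
By~\eqref{eq:full} and subadditivity, $\limsup_n q_b^{n,t}(\Uc)$ is bounded uniformly in
$t$.

\paragraph{Entropy power inequality:}
For a vector $A$ of dimension $n_b$, write $\EP(A|C)=e^{2h(A|C)/n_b}/(2\pi e)$. Fix
$\Uc\subseteq\Ac_j$, and let $C=(W_\Uc,X_{-b},Y_j)$. The noise $Z_b-X_b$ is independent of
$(X_b,C)$, so the conditional entropy power inequality~\cite{egk} gives
$\EP(Z_b|C)\ge\EP(X_b|C)+1/t$. Since $h(X_b|C,Z_b)=h(X_b|C)+h(Z_b-X_b)-h(Z_b|C)$, we obtain
\[
t+\frac1{\EP(X_b|C)}\le\frac1{\EP(X_b|C,Z_b)}
=\det(\Lambda_b+tI)^{1/n_b}\exp\Big(\frac2{n_b}I(W_\Uc;X_b|X_{-b},Z_b,Y_j)\Big),
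\]
where $\Lambda_b$ is the block of $\Sigma_j^{-1}\sim s_j$. By the inequality of arithmetic
and geometric means, the determinant factor is at most $t+\bar s_{j,b}+o(1)$. Bounding the
exponent by~\eqref{eq:sub} and expanding the exponential yields
\begin{equation}\label{eq:epi}
1/\EP(X_b|C)\le\bar s_{j,b}+q_b^{n,t}(\Uc)+O(1/t)+o(1).
\end{equation}
Now $h(X|Y_j)=\frac n2\av{\log(2\pi ef_j)}+o(n)$, and
$h(X|W_\Uc,Y_j)\ge\sum_bh(X_b|W_\Uc,X_{-b},Y_j)$. Together with~\eqref{eq:useful}
and~\eqref{eq:epi}, this gives
\begin{equation}\label{eq:band}
r(\Uc)\le\tfrac12\av{\log f_j}+\frac1{2L}\sum_b\log\big(\bar s_{j,b}+q_b^{n,t}(\Uc)\big)
+O(1/t)+o(1).
\end{equation}

\paragraph{Limits:}
Let $n\to\infty$ and then $t\to\infty$, along subsequences on which the finitely many
numbers $q_b^{n,t}(\Uc)$ converge. We obtain a uniformly bounded, piecewise constant family
of polymatroids $q^L$. It satisfies $q^L(\Ac_j)=\bar p_{j,b}$ on $b$, and
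satisfies~\eqref{eq:band} without error terms.

As $L\to\infty$, the band means converge to $p_j$ and $s_j$ in $L^2$. Since $s_j$ is bounded
away from zero, we get $r(\Uc)\le\liminf_L\Phi_j(q^L(\Uc))$. Pass to a subsequence along
which every $q^L(\Uc)$ converges weakly in $L^2$, and call the limit $q(\Uc)$. Then
$q(\Ac_j)=p_j$. The polymatroid inequalities are linear, so they hold for $q$ almost
everywhere. Finally, $\Phi_j$ is concave and continuous on the nonnegative cone of $L^2$,
hence weakly upper semicontinuous. This proves~\eqref{eq:out}, and (ii) follows.

\subsection{Proof that the bounds match}

We prove Theorem~\ref{th:main}(iii). Let $r\in\Rc$, and let $q$ be given by (ii). Put
$p_G=\min_{j\in G}p_j$. For a nonempty up-set $\Uc$, the nested split satisfies
\begin{equation}\label{eq:nu}
\{x\ge0:T(x)\in\Uc\}=[0,\nu(\Uc)),\qquad \nu(\Uc)=\max_{G\in\Uc}p_G .
\end{equation}

\paragraph{Tree-structured extraction:}
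Let $\Uc\subseteq\Ac_j$ be an up-set with $r(\Uc)>0$. Its members of positive rate all
contain $j$, so they form a chain. Let $G$ be the smallest, and let $\Vc$ be the family of
supersets of $G$. Then $r(\Uc)=r(\Vc)$. Since $\Vc\subseteq\Ac_k$ for every $k\in G$, we have
$q(\Vc)\le p_G\le\nu(\Uc)$. Thus~\eqref{eq:out} implies~\eqref{eq:in} with $\mu=\nu$. This
also settles $M\le2$, where every $r$ is tree-structured.

\paragraph{Three predecessors:}
We construct, at each frequency, a split that dominates $q$ on the up-sets
in~\eqref{eq:in}. For $\{i,j,k\}=\{1,2,3\}$, abbreviate $\{i,j\}$ to $ij$ and put
\[
e_i=q(\{ij,ik,\Jc\}),\qquad v_k=e_i+e_j-e_k .
\]
Submodularity and monotonicity give $v_k\ge q(\{ij,\Jc\})\ge q(\{\Jc\})$, and $e_i\le p_i$.
Define
\[
\mu_\Jc=\min(v_1,v_2,v_3),\qquad \mu_{ij}=\tfrac12(v_k-\mu_\Jc),\qquad \mu_{\{i\}}=p_i-e_i .
\]
These functions are nonnegative, and $\mu(\{ij,ik,\Jc\})=\frac12(v_k+v_j)=e_i$. Hence $\mu$
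is a split. Moreover $\mu_\Jc\ge q(\{\Jc\})$, and
\[
\mu(\{ij,\Jc\})=\tfrac12(v_k+\mu_\Jc)=\min(v_k,e_i,e_j)\ge q(\{ij,\Jc\}).
\]
The only other up-sets in $\Ac_i$ are $\emptyset$ and $\Ac_i$, on which $\mu=q$.
So~\eqref{eq:out} implies~\eqref{eq:in}, which completes the proof of
Theorem~\ref{th:main}.

\subsection{Computation of the storage rate}

We now prove Theorem~\ref{th:S}. Let $\varphi_j(x)=1/(2(s_j+x))$, so that
$\Phi_j(g)=\av{\int_0^g\varphi_j}$.

\paragraph{An explicit upper bound:}
For $j\in T$, let $a_{j,T}=\av{\int_{\{x\ge0:T(x)=T\}}\varphi_j(x)\,dx}$. For each $T$, take a
segment of length $\max_{j\in T}a_{j,T}$, of which client $j\in T$ reads the first
$a_{j,T}$. Let $r_G$ be the total length read by exactly the clients in $G$. Only segments
with $T\supseteq G$ contribute to $r_G$. For an up-set $\Uc\subseteq\Ac_j$,
\eqref{eq:nu} therefore gives $r(\Uc)\le\sum_{T\in\Uc}a_{j,T}=\Phi_j(\nu(\Uc))$, with
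equality for $\Uc=\Ac_j$. By Theorem~\ref{th:main}(i),
\begin{equation}\label{eq:up}
S^*\le\sum_T\max_{j\in T}a_{j,T}\le\av{\int_0^{p_{\max}}\max_{j\in T(x)}\varphi_j(x)\,dx}.
\end{equation}

\paragraph{An explicit lower bound:}
Take any list of distinct clients, relabel them $1,\dots,m$, and compute $\hat p_l$ along
this list. Let $r\in\Rc$, with $q$ as in Theorem~\ref{th:main}(ii). Put
$\Bc_l=\Ac_1\cup\dots\cup\Ac_l$, $\Bc_0=\emptyset$, and
$u_l=q(\Ac_l\cap\Bc_{l-1})\in[0,p_l]$. We have
$r(\Bc_l)-r(\Bc_{l-1})=R_l-r(\Ac_l\cap\Bc_{l-1})$, and submodularity gives
$q(\Bc_l)-q(\Bc_{l-1})\le p_l-u_l$. Hence
\begin{equation}\label{eq:chain}
r(\Gc)\ge\sum_{l=1}^m\big[\Phi_l(p_l)-\Phi_l(u_l)\big],\qquad
\sum_{i\le l}(p_i-u_i)\ge q(\Bc_l)\ge\hat p_l\quad(l\le m).
\end{equation}

\begin{lemma}\label{lem:chain}
Let $u_l^*=\min(p_l,\hat p_{l-1})$. If $s_i+u_i^*\le s_l+\hat p_{l-1}$ whenever
$2\le i<l\le m$, then $S^*\ge\sum_{l=1}^m[\Phi_l(\hat p_l)-\Phi_l(\hat p_{l-1})]$.
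\end{lemma}

\begin{proof}
The claimed bound is the first sum in~\eqref{eq:chain} with $u^*$ in place of $u$. It thus
suffices to show that $\sum_l\log\frac{s_l+u_l}{s_l+u_l^*}\le0$ at each frequency. Note that
$u_1=u_1^*=0$. Since $p_l-u_l^*=\hat p_l-\hat p_{l-1}$, the second part
of~\eqref{eq:chain} says that $E_l:=\sum_{i\le l}(u_i-u_i^*)\le0$.

Call $l$ a record if $p_l>\hat p_{l-1}$. For $i\ge2$, let $w_i=1/(s_i+u_i^*)$, and let $w_i'$
be the largest $w_l$ over records $l\ge i$, or $0$ if there is none. The sequence $w'$ is
nonincreasing. By hypothesis $w_i'\le w_i$, with equality at records. At the other indices,
$u_i-u_i^*=u_i-p_i\le0$. Concavity of the logarithm and summation by parts now give
\[
\sum_{i\ge2}\log\frac{s_i+u_i}{s_i+u_i^*}\le\sum_{i\ge2}w_i(u_i-u_i^*)
\le\sum_{i\ge2}w_i'(u_i-u_i^*)=\sum_{i\ge2}(w_i'-w_{i+1}')E_i\le0,
\]
where $w'_{m+1}=0$.
\end{proof}

\paragraph{Parts (a) and (b):}
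For $M=2$ the nested split suffices, and~\eqref{eq:in} reduces to
$r_{\{1,2\}}\le\Phi_j(\min(p_1,p_2))$ for $j=1,2$. Since $r(\Gc)=R_1+R_2-r_{\{1,2\}}$, this
gives (a). In (b), $s_1\le\dots\le s_M$, so Lemma~\ref{lem:chain} applies to the list
$1,\dots,M$. For $\hat p_{j-1}\le x<\hat p_j$, the smallest element of $T(x)$ is $j$, and it
attains the maximum in the integral of~\eqref{eq:up}. The two bounds therefore agree.

\paragraph{Part (c):}
Here $p_j=1/\theta_j-s_j$ and $0<s_j\le1/c$, so $p_{j+1}\ge p_j+1/c$. Along any increasing
list of clients, relabeled as above, we get $s_i+p_{i-1}\le p_i\le p_{l-1}$ for $2\le i<l$.
Lemma~\ref{lem:chain} gives the lower bound.

For the upper bound, set $z_0=0$ and $z_j=\max_{0\le i<j}[z_i+R_j-\Phi_j(p_i)]$. This sequence
is nondecreasing, $z_j\ge R_j$, and $z_M$ is the maximum in (c). Let client $j$ read the
part $(z_j-R_j,z_j]$ of the segment $(0,z_M]$, and define $r_G$ as before. For a nonempty
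up-set $\Uc\subseteq\Ac_j$, put $i=\max_{G\in\Uc}\min G\le j$. Then $\nu(\Uc)=p_i$, and every
point whose set of readers is in $\Uc$ lies in $(z_j-R_j,z_i]$. Hence
$r(\Uc)\le(z_i-z_j+R_j)^+\le\Phi_j(p_i)$, and Theorem~\ref{th:main}(i) applies.

\paragraph{Part (d):}
With a common water level, the client with the largest $f_j(\omega)$ also has the largest
$p_j(\omega)$. The right-hand side of~\eqref{eq:up} then equals $S_0$. For the lower bound,
list all clients starting with $k$. Since $\varphi_l(x)\ge\theta/2$ for $0\le x<p_l$,
\eqref{eq:chain} gives
\[
r(\Gc)\ge R_k+\frac\theta2\sum_{l\ge2}\av{p_l-u_l}\ge R_k+\frac\theta2\av{p_{\max}-p_k}.
\]
If $S^*=\max_jR_j$, this forces $p_k=p_{\max}$ for a maximizing $k$. Conversely,
$p_k=p_{\max}$ gives $S_0=R_k$.

Now let $\theta\to0$, and put $p_{\min}=\min_jp_j$. The interval $[p_{\min},p_{\max}]$ has
length at most $1/c$, and on it every $\varphi_j$ equals $\theta/2+O(\theta^2)$, uniformly in
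$\omega$. In the sum of~\eqref{eq:up}, the term $T=\Jc$ is therefore
\[
\max_k\Phi_k(p_{\min})=\max_k\Big[R_k-\frac\theta2\av{p_k-p_{\min}}\Big]+O(\theta^2).
\]
The other terms add up to $\frac\theta2\av{p_{\max}-p_{\min}}+O(\theta^2)$. The total is the
lower bound plus $O(\theta^2)$.

\paragraph{Part (e):}
The upper bound is Theorem~\ref{th:main}(i). For $r\in\Rc$ and an up-set
$\Uc\subseteq\Ac_j$, we have $q(\Uc)\le\sum_{G\in\Uc}p_G\le2^{M-1}\nu(\Uc)$. Thus
$r(\Uc)\le\Phi_j(\nu(\Uc))+\kappa$ with $\kappa=\frac{M-1}2\log2$. Set $r_G'=(r_G-\kappa)^+$
for $|G|\ge2$, and increase the rates of the singletons so that $r'(\Ac_j)=R_j$. An up-set
$\Uc\subsetneq\Ac_j$ contains no singleton, so
$r'(\Uc)\le(r(\Uc)-\kappa)^+\le\Phi_j(\nu(\Uc))$. Hence
$S_\nu\le r'(\Gc)\le r(\Gc)+\kappa M2^{M-1}$, which proves (e).

\subsection{Examples}\label{sec:ex}

In each example, the joint law is any one that has the given spectra and
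satisfies~\eqref{eq:A}.

\paragraph{Nearest Neighbor correlation}
Let $f_1=1+\rho\cos\omega$ and $f_2=1-\rho\cos\omega$, with $0<\rho<1$ and a common level
$\theta<1-\rho$. The matrices $\Sigma_1$ and $\Sigma_2$ have the same eigenvalues, so matching
eigenvalues by rank would give the storage rate $R_1=R_2$. But $p_1$ and $p_2$ cross, so
$r_{\{1,2\}}\le\Phi_j(\min(p_1,p_2))<R_j$ for both $j$. Thus $S^*>R_1$, and both private
indices are needed. A code limited to two indices must therefore store $R_1+R_2$, which
exceeds $S_0$.

\paragraph{First-order Markov source}
The second example of~\cite{dmrk} has
$f_j=(1-\gamma_j^2)/(1+\gamma_j^2-2\gamma_j\cos\omega)$, with
$(\gamma_1,\gamma_2,\gamma_3)=(\frac12,\frac14,\frac15)$. For a common level $\theta\le\frac13$,
the largest transmission rate is $R_3$. The excess
$S_0-R_3=\frac12\av{\log(\max_jf_j/f_3)}$ does not depend on $\theta$, and is about $0.08$ bit
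per symbol. By Theorem~\ref{th:S}(d), the excess that is actually needed vanishes:
\[
S^*-R_3=\frac\theta2\av{s_3-\min_js_j}+O(\theta^2).
\]

\paragraph{Predecessors that are poor in different bands}
Divide $[0,\pi]$ into $M$ equal bands. Let $\theta=1$, and let $f_j=\lambda>2$ on band $j$ and
$f_j=2$ elsewhere. Then $S_0=\frac12\log\lambda$, while all the $R_j$ are equal to
$\frac1{2M}\log\lambda+O(1)$. In the sum of~\eqref{eq:up}, the term $T=\Jc$ is at most $R_1$,
and the others add up to $\frac12\log\frac\lambda{1+\lambda/2}\le\frac12\log2$. Hence
$S_0/S^*\to M$ as $\lambda\to\infty$.

\paragraph{Three predecessors for which the nested split is suboptimal}
On three equal bands, take
\[
f_1=(\tfrac43,\tfrac43,16),\quad f_2=(4,1,\tfrac43),\quad f_3=(1,4,\tfrac43),\quad
(\theta_1,\theta_2,\theta_3)=(\tfrac23,1,1).
\]
Then $p_1=(\frac34,\frac34,\frac{23}{16})$, $p_2=(\frac34,0,\frac14)$ and
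$p_3=(0,\frac34,\frac14)$, with $R_1=\frac16\log96$ and $R_2=R_3=\frac16\log\frac{16}3$. Give
clients 2 and 3 descriptions with independent noises:
\[
\mu_{12}=p_2,\quad\mu_{13}=p_3,\quad\mu_{\{1\}}=p_1-p_2-p_3,\qquad
r_{12}=R_2,\quad r_{13}=R_3,\quad r_{\{1\}}=R_1-R_2-R_3 .
\]
Condition~\eqref{eq:in} holds, because $\Phi_1(p_2)=\Phi_1(p_3)=\frac16\log10\ge R_2$ and
$\Phi_1(p_2+p_3)=\frac16\log36\ge R_2+R_3$. So $S^*=R_1$.

With the nested split, storage $R_1$ would force $r_G=0$ whenever $1\notin G$.
Condition~\eqref{eq:in} would then give
\[
\tfrac16\log\tfrac{64}3=R_2+R_3-\Phi_2(\min(p_2,p_3))\le r(\{12,13,\Jc\})
\le\Phi_1(\max(p_2,p_3))=\tfrac16\log20,
\]
which is false. Thus $S_\nu>S^*$, and Theorem~\ref{th:main} needs general splits.

\section{Conclusion}

For nondegenerate Gaussian sources with memory, SMRA can serve every client at its
Wyner--Ziv rate with independently chosen distortions. We determined the storage this
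requires for up to three predecessors. For any number of predecessors, we determined it
under tree-structured extraction, ordered spectra, or small and well separated distortions.
For $M\ge4$ in general, we obtained it only up to a constant depending on $M$, and we do not
know whether splits always suffice. The trade-off at transmission rates above the
Wyner--Ziv rates, and converses for sources that violate~\eqref{eq:A}, are not treated here.

\end{document}
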